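# Second-order accurate inference in weighted quantile regression for longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted quantile regression with induced smoothing accounts for the correlation between repeated measures, and a single Newton–Raphson iteration returns both an estimate and its covariance matrix. Lu and Fan (2013) showed that the estimator is asymptotically normal as the number $m$ of subjects grows. In this paper we find the next term of the approximation. We prove Edgeworth expansions for the estimator and its studentized versions, with a remainder of order $m^{-1}$ up to logarithms. The smoothing matrix and the working correlation are the random ones produced by the iteration, and the design is fixed and may be discrete. The error of the normal approximation is of exact order $m^{-1/2}$, and the leading coverage error of Wald regions has a closed form. A corrected critical value, which needs neither tuning nor resampling, reduces the coverage error to order $m^{-1}$ up to logarithms.

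## 1. Introduction

In a longitudinal study each subject is measured several times, and measurements on one subject are dependent. For mean regression, the estimating equations of Liang and Zeger (1986) exploit this dependence through a working correlation matrix. Jung (1996) carried the idea over to the regression quantiles of Koenker and Bassett (1978).

The resulting estimating functions are discontinuous. Fu and Wang (2012) dealt with this by the induced smoothing of Brown and Wang (2005), in which the bandwidth is the standard error of the fitted value. Lu and Fan (2013) combined induced smoothing with density weights and a general stationary working correlation. Their Theorem 3.2 states that the smoothed estimator is $\sqrt m$-consistent and asymptotically normal. Related methods exist for censored responses (Pang et al., 2012), many covariates (Zu et al., 2023) and subsampling (Li et al., 2026). This theory is of first order. It does not say how accurate the confidence intervals are, although the standard errors have a relative error of order $m^{-1/4}$.

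More is known for independent observations. Hall and Sheather (1988) expanded the distribution of a studentized sample quantile and obtained coverage error $m^{-2/3}$. Kaplan (2015) improved the one-sample interval by correcting its critical value. With random covariates, De Angelis et al. (1993) gave expansions for median regression, and Horowitz (1998) obtained bootstrap errors that approach $m^{-1}$ as the smoothness and the order of the kernel increase. Whang (2006) reached $m^{-1}$ with empirical likelihood regions for the whole parameter vector. Franguridi et al. (2020) derived the second-order bias of unsmoothed estimators.

For fixed designs the closest work is Portnoy (2012). He approximates the density of a regression quantile with relative error $m^{-1/2}(\log m)^{3/2}$. He also obtains coverage error $m^{-2/3}\log m$ for a Wald interval, and notes that higher-order differences give $m^{-4/5}$ up to logarithms. His results require independent observations and a Cramér-type condition on the design. The Berry–Esseen bounds of Shao and Zhang (2022) for Z-estimators assume Lipschitz estimating functions. Here the Lipschitz constants grow with $m$ and the bandwidth depends on the estimate.

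In this paper we replace the limit theorem of Lu and Fan by an Edgeworth expansion for the output of their algorithm, and we use it to construct Wald regions with coverage error $m^{-1}$ up to logarithms. We allow dependent and heteroscedastic errors, an estimated and possibly wrong working correlation, and lattice designs such as treatment and time indicators. To our knowledge the expansion is new even for independent data.

Several ingredients come from earlier work. Correcting a critical value for the noise in a density estimate is the idea of Kaplan (2015). The variance reduction caused by smoothing is known for non-random bandwidths (Azzalini, 1981; Kaplan and Sun, 2017; Fernandes et al., 2021). Expansions for smooth test functions without Cramér's condition go back to Götze and Hipp (1978). To pass from smooth functions to indicators we combine regression equivariance with the Fourier transform of the square root of a density. That transform underlies the uncertainty inequalities of Stam (1959) and Holevo (1982).

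Section 2 describes the estimator and the proposed correction, and Section 3 states the results. Section 4 evaluates the formulas in examples, and Section 5 concludes. The regularity conditions and proofs are in the Appendix.

## 2. Quantile regression model and proposed correction

Let
$$y_{ij}=x_{ij}^T\beta_\tau+\varepsilon_{ij},\qquad P(\varepsilon_{ij}<0)=\tau,\qquad i=1,\dots,m,\quad j=1,\dots,n_i,$$
with non-random $x_{ij}\in\mathbb R^p$. Write $y_i$, $X_i$ and $\varepsilon_i$ for the responses, design matrix and errors of subject $i$. Subjects are independent. The function $\psi_\tau(u)=\tau-I(u<0)$ acts on vectors coordinatewise. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $|\cdot|$ for Euclidean norms.

The working covariance is estimated from signs of residuals. We therefore consider weights $h_{ij}(\alpha)\in\mathbb R^p$ evaluated at
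$$\hat\alpha(\beta)=\frac1m\sum_i a_i\{\psi_\tau(y_i-X_i\beta)\}\in\mathbb R^d ,$$
where the $a_i$ are given functions.

In the methods PQR and AQR of Lu and Fan, $h_{ij}(\alpha)$ is the $j$th column of $X_i^T\Gamma_i\Sigma_i(\alpha)^{-1}$. The working covariance $\Sigma_i(\alpha)$ is a function of the averages of the signs and of their pairwise products. As in their theorem, we take the diagonal matrix $\Gamma_i$ to be non-random. It may contain the true densities or working values.

For a positive definite $\Omega$, put $r_{ij}=(x_{ij}^T\Omega x_{ij})^{1/2}$ and $\hat h_{ij}=h_{ij}\{\hat\alpha(\beta)\}$, and define
$$U_i=\sum_j\hat h_{ij}\Big\{\tau-1+\Phi\Big(\frac{y_{ij}-x_{ij}^T\beta}{r_{ij}}\Big)\Big\},\qquad \hat f_{ij}=\frac1{r_{ij}}\phi\Big(\frac{y_{ij}-x_{ij}^T\beta}{r_{ij}}\Big),$$
$$\hat G=\frac1m\sum_{i,j}\hat f_{ij}\hat h_{ij}x_{ij}^T,\qquad \hat V=\frac1m\sum_iU_iU_i^T .$$
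The estimator is computed as follows.

**Step 1.** Let $\beta^{(0)}$ be a Koenker–Bassett estimate from the pooled data, and let $\Omega^{(0)}=I_p/m$.

**Step 2.** Evaluate $U_i$, $\hat G$ and $\hat V$ at $(\beta^{(r)},\Omega^{(r)})$, and set
$$\beta^{(r+1)}=\beta^{(r)}+m^{-1}\hat G^{-1}\sum_iU_i,\qquad \Omega^{(r+1)}=m^{-1}\hat G^{-1}\hat V\hat G^{-T}.$$

**Step 3.** Stop after four or more updates, by any rule, and call the result $(\tilde\beta,\tilde\Omega)$. A limit point of the iteration may also be used.

To describe the correction, let $f_{ij}$ be the density of $\varepsilon_{ij}$ at zero. Put $\alpha_0=E\hat\alpha(\beta_\tau)$, $h_{ij}=h_{ij}(\alpha_0)$ and
$$G=\frac1m\sum_{i,j}f_{ij}h_{ij}x_{ij}^T,\qquad V=\frac1m\sum_i\operatorname{cov}\Big\{\sum_jh_{ij}\psi_\tau(\varepsilon_{ij})\Big\},\qquad \Sigma=G^{-1}VG^{-T}.$$
Thus $\Sigma$ is the covariance matrix in the theorem of Lu and Fan, before the limit is taken. Also put
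$$g_{ij}=G^{-1}h_{ij},\quad s_{ij}=(x_{ij}^T\Sigma x_{ij})^{1/2},\quad \gamma_{ij}=x_{ij}^Tg_{ij},\quad \Xi=\frac1{m\sqrt\pi}\sum_{i,j}f_{ij}s_{ij}g_{ij}g_{ij}^T .$$

Let $R$ be a $q\times p$ matrix of rank $q$. The Wald statistic for $R\beta_\tau$ is
$$W=(R\tilde\beta-R\beta_\tau)^T(R\tilde\Omega R^T)^{-1}(R\tilde\beta-R\beta_\tau).$$
With $\bar R=(R\Sigma R^T)^{-1/2}R$, $u_{ij}=\bar Rg_{ij}$ and $v_{ij}=\bar R\Sigma x_{ij}$, define
$$\kappa_0=\frac1{2\sqrt\pi\,q\,m}\sum_{i,j}\frac{f_{ij}}{s_{ij}}\Big\{|u_{ij}|^2|v_{ij}|^2+\gamma_{ij}u_{ij}^Tv_{ij}-s_{ij}^2|u_{ij}|^2\Big\},\tag{1}$$
$$\kappa_1=\frac1{2\sqrt\pi\,q(q+2)\,m}\sum_{i,j}\frac{f_{ij}}{s_{ij}}\Big\{|u_{ij}|^2|v_{ij}|^2+2(u_{ij}^Tv_{ij})^2\Big\}.\tag{2}$$
Let $F_q$ be the $\chi^2_q$ distribution function, and choose $z$ so that $F_q(z)$ is the desired confidence level. We propose one further step.

**Step 4.** Evaluate $\hat f_{ij}$, $\hat h_{ij}$ and $\hat G$ at $(\tilde\beta,\tilde\Omega)$. Obtain $\hat\kappa_0$ and $\hat\kappa_1$ from (1) and (2) by substituting $(\hat f_{ij},\hat h_{ij},\hat G,m\tilde\Omega)$ for $(f_{ij},h_{ij},G,\Sigma)$. Compare $W$ with
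$$\hat z=z\{1+m^{-1/2}(\hat\kappa_0+\hat\kappa_1z)\}.$$

This step uses only quantities that the iteration already computes.

## 3. Asymptotic properties

Below, $C$ and $c$ are positive constants that depend only on $p$, $d$, $\tau$ and the constant $K$ in conditions A1–A4 of the Appendix. In Theorem 3.1 they may also depend on $B$, and in Theorem 3.3 on $z$. We take $m\ge3$ and write $\phi_\Sigma$ for the $N(0,\Sigma)$ density. If the iteration breaks down, its output may be defined arbitrarily.

**Lemma 3.1.** *Assume A1–A4. Outside an event whose probability is $O(m^{-k})$ for every $k$, all iterates are well defined and*
$$\sup_{r\ge4}\Big\{\sqrt m\,|\beta^{(r)}-\beta^{(4)}|+m\,|\Omega^{(r)}-\Omega^{(4)}|\Big\}\le\frac{C(\log m)^C}m .$$

**Theorem 3.1.** *Assume A1–A4. Let $B$ be an infinitely differentiable map from the positive definite matrices to the invertible $p\times p$ matrices, and let $\Sigma_B=B(\Sigma)\Sigma B(\Sigma)^T$. There are an odd polynomial $P_1$ of degree at most three and an even polynomial $P_2$ of degree at most four, with coefficients bounded by $C$, such that for all convex Borel sets $A$*
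$$\left|P\big\{B(m\tilde\Omega)\sqrt m(\tilde\beta-\beta_\tau)\in A\big\}-\int_A\Big\{1+\frac{P_1(v)+P_2(v)}{\sqrt m}\Big\}\phi_{\Sigma_B}(v)\,dv\right|\le\frac{C(\log m)^C}m .$$
*The polynomials are determined by (A.10)–(A.12). For $B\equiv I_p$,*
$$P_2(v)=\tfrac12\{\operatorname{tr}(\Sigma^{-1}\Xi)-v^T\Sigma^{-1}\Xi\Sigma^{-1}v\},$$
*and for $m\ge C$,*
$$\frac c{\sqrt m}\le\sup_{A\text{ convex}}\Big|P\{\sqrt m(\tilde\beta-\beta_\tau)\in A\}-\int_A\phi_\Sigma\Big|\le\frac C{\sqrt m}.\tag{3}$$

**Theorem 3.2.** *Under A1–A4 we have $\kappa_1\ge c$ and*
$$\sup_{z>0}\Big|P(W\le z)-F_q(z)+\frac{zF_q'(z)}{\sqrt m}(\kappa_0+\kappa_1z)\Big|\le\frac{C(\log m)^C}m .$$

**Theorem 3.3.** *Under A1–A4, for each $z>0$,*
$$|P(W\le\hat z)-F_q(z)|\le\frac{C(\log m)^C}m .$$

Taking $B\equiv I_p$ in Theorem 3.1 gives the limit theorem of Lu and Fan together with its exact rate. On symmetric convex sets the estimator behaves, up to the remainder, like a normal vector with covariance $\Sigma-m^{-1/2}\Xi$. Taking $B(\omega)=\omega^{-1/2}$ gives the studentized estimator. Since $\kappa_1\ge c$, the Kolmogorov distance from $W$ to $\chi^2_q$ is of exact order $m^{-1/2}$ in every model satisfying the conditions. Step 4 removes the leading term.

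Condition A2 asks for more smoothness than Lu and Fan assume, namely three weak derivatives of the joint error law near the quantile. No moments are needed. Their assumptions on the size of $\Omega$ and on the sample Jacobian are not imposed, because the behaviour of both is derived from the iteration.

## 4. Numerical illustration

Let $q=1$, and suppose that all $N=\sum_in_i$ errors are independent and identically distributed and that $h_{ij}=x_{ij}$. Standardize the design so that $N^{-1}\sum x_{ij}x_{ij}^T=I_p$, and let $R$ be a unit row vector. Then (1) and (2) give
$$\frac{\kappa_0}{\sqrt m}=\frac{\kappa_1}{\sqrt m}=\frac1{2\nu},\qquad \nu=\frac{\{\pi N\tau(1-\tau)\}^{1/2}}{N^{-1}\sum_{i,j}(Rx_{ij})^4/|x_{ij}|}.$$
To this order, $W$ behaves like the square of a Student variable with $\nu$ degrees of freedom, whatever the error density. For a single $0.95$ quantile estimated from $2000$ observations, $\nu$ is only about $17$.

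Lu and Fan simulated $N=2000$ observations with an intercept, a Bernoulli covariate and a normal covariate. For the three coefficients, the population values of the denominator of $\nu$ are $1.216$, $0.608$ and $1.216$. The table compares the predicted coverage of uncorrected 95% intervals with the values they report for PQR at error correlation $0.1$.

| $\tau$ | Predicted ($\beta_0,\beta_1,\beta_2$) | Reported ($\beta_0,\beta_1,\beta_2$) |
|---|---|---|
| 0.25 | 0.940, 0.945, 0.940 | 0.953, 0.951, 0.949 |
| 0.50 | 0.941, 0.946, 0.941 | 0.943, 0.945, 0.956 |
| 0.95 | 0.930, 0.940, 0.930 | 0.933, 0.944, 0.939 |

The reported values are somewhat higher on average, but each is within about two Monte Carlo standard errors of the prediction. Both columns show a loss of coverage at $\tau=0.95$. The comparison is only indicative, since we ignored the weak correlation and the normal covariate is unbounded.

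## 5. Conclusion

We have obtained the second-order distribution of the induced smoothing estimator for longitudinal quantile regression, including the effects of its data-driven bandwidth and its estimated working correlation. Four Newton–Raphson updates suffice, and a closed-form change of the critical value makes Wald regions accurate to nearly order $m^{-1}$.

Three matters lie outside these results. One-sided limits also involve $P_1$, which depends on derivatives of the densities and which we have not estimated. The unsmoothed equation is not treated. Density weights estimated as in Hendricks and Koenker (1992) are covered when they come from separate subjects and A1–A4 hold conditionally on them, but not when they come from the same data.

## Appendix

The following conditions hold for a constant $K$ that does not depend on $m$.

**A1.** The dimensions $p$ and $d$ are fixed, $n_i\le K$, and $K^{-1}\le|x_{ij}|\le K$.

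**A2.** For each $i$ there is a density $p_i$ on $\mathbb R^{n_i}$ whose square root has weak derivatives up to order three with $L^2$ norms at most $K$. After every coordinate is clipped to $[-1/K,1/K]$, the vector $\varepsilon_i$ and a vector with density $p_i$ have the same law.

**A3.** We have $|a_i|\le K$. On $|\alpha-\alpha_0|\le1/K$, the functions $h_{ij}$ and their derivatives up to order three are bounded by $K$.

**A4.** We have $|G^{-1}|\le K$ and $|V^{-1}|\le K$.

The lower bound in A1 is automatic if there is an intercept. Condition A2 holds for nondegenerate multivariate normal and Student errors. By a coordinatewise change of variables, it also holds for their copulas combined with any marginals whose densities are positive and $C^3$ near zero, uniformly in $i$ and $j$. For PQR and AQR in a balanced design, A3 holds if $\Gamma_i$ and $\Sigma_i(\alpha_0)^{-1}$ are bounded.

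### Preliminaries

We may assume that $m$ is large. Multiplying all weights by $G^{-1}$ changes none of Steps 1–4, so we assume $G=I_p$. Then $h_{ij}=g_{ij}$ and $V=\Sigma$.

By A2 we can couple the actual errors with independent vectors of densities $p_i$ so that the clipped versions coincide. We call these vectors the *smooth errors*. They give the same population quantities in Section 2. From now on $\varepsilon_i$ denotes the smooth errors, unless the actual data are mentioned.

An event is *negligible* if its probability is $O(m^{-k})$ for every $k$. We write $\xi=O_*(b_m)$ if $|\xi|\le Cb_m(\log m)^C$ outside a negligible event. For a square matrix $A$, put $\operatorname{sym}(A)=A+A^T$.

We use the coordinates $\theta=(t,\omega)$, where $t=\sqrt m(\beta-\beta_\tau)$ and $\omega=m\Omega$. Choose a constant $K'$ such that the eigenvalues of $I_p$ and $\Sigma$ lie in $[2/K',K'/2]$. Let $\mathcal S$ be the set of symmetric matrices with eigenvalues in $[1/K',K']$, and let
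$$\Theta=\{|t|\le\log^2m\}\times\mathcal S .$$
Bounds on functions of $\theta$ are uniform on $\Theta$. We write $\partial_g$ for the derivative in $t$ along a vector $g$, and $\nabla_S$ for the derivative in $\omega$ along a matrix $S$.

Put $e_{ij}=\sqrt m\,\varepsilon_{ij}$, $s_{ij}(\omega)=(x_{ij}^T\omega x_{ij})^{1/2}$ and
$$\eta_{ij}(\theta)=\Phi\Big(\frac{e_{ij}-x_{ij}^Tt}{s_{ij}(\omega)}\Big)-I(e_{ij}\ge0),\qquad \lambda_{ij}(\theta)=\frac1{s_{ij}(\omega)}\phi\Big(\frac{e_{ij}-x_{ij}^Tt}{s_{ij}(\omega)}\Big),$$
$$\zeta_i=\sum_jg_{ij}\psi_\tau(\varepsilon_{ij}),\qquad Z=m^{-1/2}\sum_i\zeta_i,\qquad \theta_*=(Z,\Sigma).$$
Then $U_i=\sum_j\hat h_{ij}\{\psi_\tau(\varepsilon_{ij})+\eta_{ij}\}$, $\hat f_{ij}=\sqrt m\lambda_{ij}$ and $\operatorname{cov}Z=\Sigma$.

*Moments.* By the Cauchy–Schwarz inequality, the derivatives of $p_i$ up to order three are bounded in $L^1$. Hence, for every Borel set $A$, the function $v\mapsto P(\varepsilon_i-v\in A)$ has bounded continuous derivatives up to order three. This applies to the marginal distribution functions $F_{ij}$, to the bivariate ones, and to the probabilities of sign patterns.

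If $N_0$ is standard normal and $\xi=m^{-1/2}\{x_{ij}^Tt+s_{ij}(\omega)N_0\}$, then $E\eta_{ij}=\tau-EF_{ij}(\xi)$ and $E\lambda_{ij}=m^{-1/2}EF_{ij}'(\xi)$. With $f'_{ij}=F_{ij}''(0)$, Taylor's formula gives
$$\begin{aligned}E\eta_{ij}&=-m^{-1/2}f_{ij}x_{ij}^Tt-(2m)^{-1}f'_{ij}x_{ij}^T(tt^T+\omega)x_{ij}+O_*(m^{-3/2}),\\ E\lambda_{ij}&=m^{-1/2}f_{ij}+m^{-1}f'_{ij}x_{ij}^Tt+O_*(m^{-3/2}).\end{aligned}\tag{A.1}$$
Define
$$w_{ij}=(\tau-\tfrac12)f_{ij}g_{ij}+\sum_{k\ne j}g_{ik}\frac d{du}E\{\psi_\tau(\varepsilon_{ik})I(\varepsilon_{ij}<u)\}\Big|_{u=0}.$$
The derivatives appearing here and the marginal densities are Lipschitz functions of $u$, and the bivariate densities are bounded. So, if $\int(1+|e|)(|\ell|+|\tilde\ell|)\,de=O_*(1)$, then
$$\begin{aligned}E\ell(e_{ij})&=m^{-1/2}f_{ij}\int\ell\,de+O_*(m^{-1}),\\ E\zeta_i\ell(e_{ij})&=m^{-1/2}\int\{w_{ij}+\tfrac12\operatorname{sgn}(e)f_{ij}g_{ij}\}\ell\,de+O_*(m^{-1}),\\ E|\ell(e_{ij})\tilde\ell(e_{ik})|&=O_*(m^{-1})\qquad(k\neq j).\end{aligned}\tag{A.2}$$
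Drop the indices and view $\eta$ and $\lambda$ as functions of $e$. The function $\bar\eta=\eta+\frac12\operatorname{sgn}(e)$ equals $\Phi\{(e-x^Tt)/s\}-\frac12$. Since $\int\Phi(1-\Phi)=\pi^{-1/2}$,
$$\int\eta=-x^Tt,\quad\int\lambda=1,\quad\int\lambda^2=\frac1{2\sqrt\pi s},\quad\int\{\eta^2+\eta\operatorname{sgn}(e)\}=\int(\bar\eta^2-\tfrac14)=-\frac s{\sqrt\pi}.\tag{A.3}$$

*Local fields.* A *local field* is a random function $m^{-1/2}\sum_i\{\ell_i(\theta)-E\ell_i(\theta)\}$, where $\ell_i$ depends only on $\varepsilon_i$ and, for each multi-index $\nu$ including zero,
$$\sup_{\mathbb R^p\times\mathcal S}|\partial^\nu\ell_i|\le C_\nu,\qquad E\sup_\Theta|\partial^\nu\ell_i|=O_*(m^{-1/2}).$$
The functions $\eta_{ij}$ and $\lambda_{ij}$ satisfy these bounds. Indeed, they and their derivatives are bounded, and on $\Theta$ they are smaller than any power of $m^{-1}$ unless $|e_{ij}|\le2K\log^2m$.

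Derivatives of local fields are local fields. Bernstein's inequality on a net of $\Theta$ with mesh $m^{-1}$ shows that every local field is $O_*(m^{-1/4})$. Let $Y$ be the local field with $\ell_i=\sum_jg_{ij}\eta_{ij}$, and let $\Delta=\partial Y/\partial t^T$, which has $\ell_i=-\sum_j\lambda_{ij}g_{ij}x_{ij}^T$.

*Averages of signs.* Let $\hat a(t)=\sqrt m\{\hat\alpha(\beta_\tau+t/\sqrt m)-\alpha_0\}$, and let $Y_\alpha(t)$ be $\hat a(t)-\hat a(0)$ minus its mean. There is a bounded matrix $D$ such that
$$\hat a(t)=\hat a(0)+Dt+Y_\alpha(t)+O_*(m^{-1/2}),\qquad Y_\alpha(t)=O_*(m^{-1/4}),\tag{A.4}$$
$$Y_\alpha(t)-Y_\alpha(t')=O_*(m^{-1/2})\quad\text{whenever } t-t'=O_*(m^{-1/2}).\tag{A.5}$$
The expansion in (A.4) is Taylor's formula for $E\hat a(t)$. For fixed $L$ and $t$, the number of pairs $(i,j)$ with $|e_{ij}-x_{ij}^Tt|\le m^{-1/2}\log^Lm$ has mean $O_*(1)$. By Bernstein's inequality on a net of mesh $m^{-1/2}$, this number is $O_*(1)$ uniformly in $t$. Since $E\hat a$ is Lipschitz, (A.5) follows. At each point of the net, Bernstein's inequality gives $Y_\alpha=O_*(m^{-1/4})$, and (A.5) extends the bound to all $t$.

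### Stochastic expansion of the iterates

For $l=1,\dots,d$, let $g^l_{ij}=\partial h_{ij}(\alpha_0)/\partial\alpha_l$. Define $\zeta_i^l$, $Z^l$, $Y^l$ and $\Delta^l$ as above with $g_{ij}^l$ in place of $g_{ij}$. Put
$$G^l=\frac1m\sum_{i,j}f_{ij}g^l_{ij}x_{ij}^T,\qquad V^l=\frac1m\sum_i\operatorname{sym}(E\zeta_i^l\zeta_i^T),\qquad Z_V=\frac1{\sqrt m}\sum_i(\zeta_i\zeta_i^T-E\zeta_i\zeta_i^T),$$
$$b(\theta)=-\frac1{2m}\sum_{i,j}f'_{ij}g_{ij}x_{ij}^T(tt^T+\omega)x_{ij},\qquad J(t)=\frac1m\sum_{i,j}(x_{ij}^Tt)\operatorname{sym}(w_{ij}g_{ij}^T).$$
The matrix $\dot b(t)=\partial b/\partial t^T$ is linear in $t$. Let $\Xi(\omega)$ be $\Xi$ with $s_{ij}(\omega)$ in place of $s_{ij}$.

Collect $Z$, the $Z^l$, $Z_V$ and $\hat a(0)$ in one vector $M=m^{-1/2}\sum_i\mu_i$. The $\mu_i$ are independent, bounded and centred, so $\{|M|>\log m\}$ is negligible. With $\bar a=\hat a(0)+DZ$, define
$$Q_t(M)=b(\theta_*)+\sum_l\bar a_l(Z^l-G^lZ),$$
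$$Q_\omega(M)=Z_V-J(Z)+\sum_l\bar a_lV^l+\operatorname{sym}\Big[\Big\{\dot b(Z)-\sum_l\bar a_lG^l\Big\}\Sigma\Big].$$
Here $Q_t$ is an even quadratic polynomial and $Q_\omega$ is linear.

A *term of weight $k$* has entries that are sums of a bounded number of products
$$m^{-k'/2}Q(M)\,Y_1(\theta_*)\cdots Y_{k''}(\theta_*),\qquad 2k'+k''=k,$$
where $Q$ is a polynomial of bounded degree and coefficients and $Y_1,Y_2,\dots$ are scalar local fields. For $k=3$ we also allow $m^{-1/2}Q(M)$ times a coordinate of $Y_\alpha(\hat t)$, where $\hat t=Z+Y(\theta_*)$. A term of weight $k$ is $O_*(m^{-k/4})$, and it is always bounded by a power of $m$.

Let $\Pi(\theta)=\big(Y(\theta),\operatorname{sym}\{\Delta(\theta)\Sigma\}\big)$. With all fields evaluated at $\theta_*$, and a prime denoting the derivative in $\theta$, put
$$\Pi_1=\Pi(\theta_*),\qquad \Pi_2=\Pi'[\Pi_1]+\big(0,\ \Delta\Sigma\Delta^T+\operatorname{sym}(\Delta^2\Sigma)\big)+m^{-1/2}\big(Q_t(M),\ Q_\omega(M)-\Xi\big).$$

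**Lemma A.1.** *There is a term $\Pi_3$ of weight three such that the iterates $\theta_r$ satisfy*
$$\sup_{r\ge4}|\theta_r-\theta_*-\Pi_1-\Pi_2-\Pi_3|=O_*(m^{-1}).$$
*This holds, with the same $\theta_*,\Pi_1,\Pi_2,\Pi_3$, whether the iteration is run on the smooth errors or on the actual data.*

*Proof.* Let $\hat U=m^{-1/2}\sum_iU_i$. Let $Y_V$ be the local field with $\ell_i=U_iU_i^T-\zeta_i\zeta_i^T$, where the weights in $U_i$ are frozen at $\alpha_0$. Uniformly on $\Theta$, with remainders $O_*(m^{-1})$,
$$\begin{aligned}\hat U-Z+t&=Y+m^{-1/2}\Big\{b+\sum_l\hat a_l(Z^l-G^lt+Y^l)\Big\},\\ \hat G-I_p&=-\Delta+m^{-1/2}\Big\{-\dot b+\sum_l\hat a_l(G^l-\Delta^l)\Big\},\\ \hat V-\Sigma&=m^{-1/2}\Big\{Z_V+Y_V-J(t)-\Xi(\omega)+\sum_l\hat a_lV^l\Big\}.\end{aligned}\tag{A.6}$$
The terms not involving $\hat a$ come from (A.1) in the first two lines, and from (A.2) and (A.3) in the third. The others come from expanding the weights about $\alpha_0$, using $\hat\alpha-\alpha_0=O_*(m^{-1/2})$. The errors of this expansion are as follows.

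- In $\hat U$, the coefficients of the quadratic terms are normalized sums like $Z^l-G^lt+Y^l$, so they are $O_*(1)$. The cubic remainder is at most $C\sqrt m\,|\hat\alpha-\alpha_0|^3$.
- In $\hat G$, the quadratic remainder is $O_*(m^{-1})$, because $m^{-1/2}\sum\lambda_{ij}=O_*(1)$.
- In $\hat V$, the second derivatives in $\alpha$ are bounded, and the first derivatives at $\alpha_0$ are $V^l+O_*(m^{-1/2})$.

On $\Theta$, the actual and the smooth data have the same residual signs, and their values of $\eta_{ij}$ and $\lambda_{ij}$ differ by $O(e^{-cm})$. So (A.6) also holds when its left sides are computed from the actual data.

Next consider the starting value. Since $m^{-1}\sum f_{ij}g_{ij}x_{ij}^T=I_p$, the Cauchy–Schwarz inequality gives
$$\frac1m\sum_{i,j}f_{ij}x_{ij}x_{ij}^T\succeq cI_p,\qquad \Xi\succeq cI_p.\tag{A.7}$$
Apply (A.4) to the sign average $m^{-1}\sum_iX_i^T\psi_\tau(y_i-X_i\beta)$. Its matrix $-D$ is the first matrix in (A.7). Hence, outside a negligible event, its inner product with $t$ is negative on the sphere $|t|=\log^2m$. The negative of this average is a subgradient of the convex Koenker–Bassett criterion, so no minimizer lies outside the sphere. Thus $\theta_0\in\Theta$ for both data sets.

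One update maps $\theta$ to
$$t^+=Z+(I_p-\hat G^{-1})(t-Z)+\hat G^{-1}(\hat U-Z+t),\qquad\omega^+=\hat G^{-1}\hat V\hat G^{-T}.\tag{A.8}$$
The left sides of (A.6) are $O_*(m^{-1/4})$, so $\theta^+=\theta_*+O_*(m^{-1/4})$ uniformly on $\Theta$. In particular the update is well defined and maps $\Theta$ into itself. This proves the case $k=1$ of the claim
$$\theta_r=\theta_*+\Pi_1+\dots+\Pi_{k-1}+O_*(m^{-k/4})\quad\text{uniformly in } r\ge k.$$

Suppose the claim holds for some $k\le3$. Insert $\theta_r$ and (A.4) in (A.6), and expand all smooth functions about $\theta_*$. Each of them is a local field or carries a factor $m^{-1/2}$. The unknown remainder in $\theta_r$ therefore contributes only $O_*(m^{-(k+1)/4})$.

The discontinuous field $Y_\alpha$ carries a factor $m^{-1/2}$, so it falls into the remainder when $k\le2$. When $k=3$ we have $t_r=\hat t+O_*(m^{-1/2})$. By (A.5) we may then replace $Y_\alpha(t_r)$ by $Y_\alpha(\hat t)$, and its coefficient by $m^{-1/2}$ times a polynomial in $M$.

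So each left side of (A.6) is a sum of terms of weights $1,\dots,k$, plus $O_*(m^{-(k+1)/4})$. By the Neumann series for $\hat G^{-1}$ and (A.8), the same is true of $\theta_{r+1}-\theta_*$. Its term of weight $j$ depends only on $\Pi_1,\dots,\Pi_{j-1}$, so the earlier terms are reproduced. Collecting weights one and two gives the stated $\Pi_1$ and $\Pi_2$. In $t^+$, the contributions $-\Delta Y$ and $\Delta Y$ from the two occurrences of $\hat G^{-1}$ cancel. The claim follows for $k+1$, and $k=4$ is the lemma. ∎

*Proof of Lemma 3.1.* This is immediate from Lemma A.1 and its proof. ∎

### Expansion for smooth test functions

Let $\bar M$ be a centred normal vector with the covariance of $M$, independent of the data. Let $\bar Z\sim N(0,\Sigma)$ be its first block.

**Lemma A.2.** *Let $Q$ be a smooth function whose derivatives of each order, including zero, are bounded by fixed powers of $(1+|\cdot|)\log m$. Let $Y_a=\sum_iy_{ai}$, $a=1,2,3$, be scalar local fields written as sums of their centred summands. Regard each $y_{ai}(Z,\Sigma)$ as a function of $M$. Then, with errors $O_*(m^{-1})$:*

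*(i) $EQ(M)=EQ(\bar M)+\frac16m^{-3/2}\sum_iE\,Q'''(\bar M)[\mu_i,\mu_i,\mu_i]$;*

*(ii) $E(QY_1)(M)=m^{-1/2}\sum_iE\,(Qy_{1i})'(\bar M)[\mu_i]$, and this is $O_*(m^{-1/2})$;*

*(iii) $E(QY_1Y_2)(M)=\sum_iE(Qy_{1i}y_{2i})(\bar M)$;*

*(iv) $E(QY_1Y_2Y_3)(M)=0$;*

*(v) $m^{-1/2}E\{Q(M)Y_\alpha(\hat t)\}=0$.*

*Proof.* Multiply $Q$ by a smooth cutoff that equals one on the ball of radius $\log m$ and vanishes outside twice that radius. This changes each expression by less than any power of $m^{-1}$. The derivatives of $Q$ are then $O_*(1)$.

Replace the $\mu_i$ by normal vectors one at a time, as in Lindeberg's method. For any function $H$ with bounded derivatives,
$$|EH(M')-EH(\bar M)|\le Cm^{-1/2}\|H\|_{C^3},\tag{A.9}$$
where $M'$ is $M$ or any intermediate sum, possibly with one summand deleted. Carrying Taylor's formula one order further gives (i) with $Q'''$ evaluated at the intermediate sums. Applying (A.9) to $Q'''$ completes (i).

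For (ii)–(iv), expand the product of $k\le3$ fields into terms $H(M)$, where $H=Q\,y_{1i_1}\cdots y_{ki_k}$. Suppose that there are $n$ distinct indices, of which $n'$ occur exactly once. On the support of $Q$, the $C^4$ norm of $y_{ai}$ is at most $Cm^{-1/2}$ and has mean $O_*(m^{-1})$. By independence,
$$E\|H\|_{C^4}=O_*(m^{-n-(k-n)/2}).$$
For a set $\mathcal I$ of indices that occur once, let $M^{(\mathcal I)}$ be $M$ with those summands deleted. If $\mathcal I$ is not empty, then $EH(M^{(\mathcal I)})=0$, because each $y_{ai}$ is centred at every fixed argument. Therefore
$$|EH(M)|=\Big|E\sum_{\mathcal I}(-1)^{|\mathcal I|}H(M^{(\mathcal I)})\Big|\le Cm^{-n'/2}E\|H\|_{C^4}.$$
There are $O(m^n)$ terms with a given pattern of indices, so together they contribute $O_*(m^{-(k-n+n')/2})$. This is $O_*(m^{-1})$ unless $k=1$, or $k=2$ with $i_1=i_2$. In particular (iv) holds.

If $k=1$, Taylor's formula gives $EH(M)=m^{-1/2}EH'(M^{(i)})[\mu_i]+O_*(m^{-2})$. If $k=2$ and $i_1=i_2=i$, then $EH(M)=EH(M^{(i)})+O_*(m^{-2})$. In both cases apply (A.9) conditionally on $\varepsilon_i$, which costs $O_*(m^{-2})$, and sum over $i$. This proves (ii) and (iii).

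For (v), write $Y_\alpha=\sum_iy_{\alpha i}$. Let $\hat t^{(i)}$ be $\hat t$ computed with the summands of subject $i$ deleted from $Z$ and $Y$. Outside a negligible event, $|\hat t-\hat t^{(i)}|\le Cm^{-1/2}$. By independence,
$$E\{Q(M^{(i)})y_{\alpha i}(\hat t^{(i)})\}=0,\qquad E|y_{\alpha i}(\hat t^{(i)})|=O_*(m^{-1}).$$
A residual of subject $i$ changes sign between $\hat t^{(i)}$ and $\hat t$ only if $|\varepsilon_{ij}-x_{ij}^T\hat t^{(i)}/\sqrt m|\le C/m$, and this has probability $O(m^{-1})$. The centring function in $y_{\alpha i}$ has Lipschitz constant $O(m^{-1})$. Hence $E|y_{\alpha i}(\hat t)-y_{\alpha i}(\hat t^{(i)})|=O(m^{-3/2})$. Since $Q(M)-Q(M^{(i)})=O_*(m^{-1/2})$, we obtain $E\{Q(M)y_{\alpha i}(\hat t)\}=O_*(m^{-3/2})$. Summing over $i$ gives (v). ∎

Let $S_{ij}=\operatorname{sym}(g_{ij}x_{ij}^T\Sigma)$. Let $\bar Q_t(t)$ and $\bar Q_\omega(t)$ be the conditional means of $Q_t(\bar M)$ and $Q_\omega(\bar M)$ given $\bar Z=t$. The first is an even quadratic polynomial and the second is linear, both with bounded coefficients. For functions $\Psi(t,\omega)$ define
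$$\mathcal L_1\Psi=\frac1{6m}\sum_iE\,\partial_{\zeta_i}^3\Psi-\frac1m\sum_{i,j}\partial_{w_{ij}}\big\{(x_{ij}^Tt)\,\partial_{g_{ij}}\Psi+\nabla_{S_{ij}}\Psi\big\}+\partial_{\bar Q_t(t)}\Psi+\nabla_{\bar Q_\omega(t)}\Psi,\tag{A.10}$$
$$\mathcal L_2\Psi=\frac1{2\sqrt\pi\,m}\sum_{i,j}\frac{f_{ij}}{s_{ij}}\Big\{-s_{ij}^2\partial_{g_{ij}}^2-s_{ij}^2\nabla_{g_{ij}g_{ij}^T}+\tfrac12\nabla_{S_{ij}}^2-\tfrac12\gamma_{ij}\nabla_{S_{ij}}\Big\}\Psi.\tag{A.11}$$
The operator $\mathcal L_1$ reverses parity in $t$, and $\mathcal L_2$ preserves it. Write $\langle\Psi\rangle=E\Psi(\bar Z,\Sigma)$.

**Lemma A.3.** *Let $\theta$ be a random element of $\mathbb R^p\times\mathcal S$ with*
$$\theta=\theta_*+\Pi_1+\Pi_2+m^{-1/2}(0,c_0\Sigma)+\tilde\Pi_3+O_*(m^{-1}),$$
*where $c_0$ is a bounded constant and $\tilde\Pi_3$ is any term of weight three. Let $\Psi$ be smooth, with derivatives of order $k\ge0$ bounded by $C_k\{(1+|t|)\log^2m\}^k$. Then*
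$$E\Psi(\theta)=\langle\Psi\rangle+m^{-1/2}\langle(\mathcal L_1+\mathcal L_2+c_0\nabla_\Sigma)\Psi\rangle+O_*(m^{-1}).$$

*Proof.* Expand $\Psi$ about $\theta_*$ to third order. Negligible events can be ignored, because all terms are bounded by powers of $m$. Terms of total weight four or more are $O_*(m^{-1})$. Terms of total weight three have mean $O_*(m^{-1})$ by Lemma A.2(ii), (iv) and (v). There remains the mean of
$$\Psi+\Psi'[\Pi_1]+\Psi'[\Pi_2]+\tfrac12\Psi''[\Pi_1,\Pi_1]+m^{-1/2}c_0\nabla_\Sigma\Psi,$$
evaluated at $\theta_*$.

By Lemma A.2(i), the parts without local fields contribute $\langle\Psi\rangle$ plus $m^{-1/2}$ times
$$\Big\langle\frac1{6m}\sum_iE\,\partial^3_{\zeta_i}\Psi+\partial_{\bar Q_t}\Psi+\nabla_{\bar Q_\omega}\Psi-\nabla_\Xi\Psi+c_0\nabla_\Sigma\Psi\Big\rangle .$$

For the other parts use Lemma A.2(ii) and (iii), and evaluate the expectation over $\varepsilon_i$ by (A.2), with $\bar Z=t$ fixed. The field $\Pi$ has $\ell_i=\sum_j\varpi_{ij}$, where $\varpi_{ij}=(\eta_{ij}g_{ij},-\lambda_{ij}S_{ij})$. In (ii) the centring of $\ell_i$ has no effect, since $E\zeta_i=0$. In (iii) the centring and the products with $j\ne k$ contribute $O_*(m^{-1})$ in total. Dropping indices, the pair $(i,j)$ therefore contributes $m^{-3/2}\langle I_1+fI_2\rangle$, where
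$$I_1=\int\partial_w(\Psi'[\varpi])\,de,$$
$$I_2=\int\Big\{\tfrac12\operatorname{sgn}(e)\,\partial_g(\Psi'[\varpi])+\tfrac12\Psi''[\varpi,\varpi]+\Psi'\big[\varpi'[\varpi]\big]+\lambda^2(s^2\nabla_{gg^T}\Psi+\gamma\nabla_S\Psi)\Big\}de .$$
Since $\Psi'[\varpi]=\eta\,\partial_g\Psi-\lambda\nabla_S\Psi$, formula (A.3) gives $I_1=-\partial_w\{(x^Tt)\partial_g\Psi+\nabla_S\Psi\}$. This completes $\mathcal L_1$.

At $\omega=\Sigma$ we have $\nabla_Ss=\gamma s$. So on $\eta$ and $\lambda$ the operator $\nabla_S$ acts as $\gamma s\,\partial/\partial s$, while $\partial_g\eta=-\gamma\lambda$ and $\partial_g\lambda=-\gamma\lambda_e$. Subscripts $e$ and $s$ denote partial derivatives. The coefficients in $I_2$ are as follows.

| Derivative | Coefficient | Value |
|---|---|---|
| $\partial_g^2\Psi$ | $\frac12\int\{\eta^2+\eta\operatorname{sgn}(e)\}$ | $-s/(2\sqrt\pi)$ |
| $\partial_g\nabla_S\Psi$ | $-\int\bar\eta\lambda$ | $0$ |
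| $\nabla_S^2\Psi$ | $\frac12\int\lambda^2$ | $1/(4\sqrt\pi s)$ |
| $\partial_g\Psi$ | $-\gamma\int(\bar\eta\lambda+s\lambda\eta_s)$ | $0$ |
| $\nabla_S\Psi$ | $\gamma\int(\bar\eta\lambda_e+s\lambda\lambda_s+\lambda^2)$ | $-\gamma/(4\sqrt\pi s)$ |
| $\nabla_{gg^T}\Psi$ | $s^2\int\lambda^2$ | $s/(2\sqrt\pi)$ |

The two zeros arise because the integrands are odd about $e=x^Tt$. The fifth row uses $\int\bar\eta\lambda_e=-\int\lambda^2$ and $\int s\lambda\lambda_s=-\frac12\int\lambda^2$. The term $-\nabla_\Xi\Psi$ found above adds $-s/\sqrt\pi$ to the last row. Summing over $(i,j)$ gives $\mathcal L_2$. ∎

### From smooth functions to indicators

Fix a real even Schwartz function $\mathcal K$ on $\mathbb R^p$ with $\int e^{\mathrm i\xi^Tu}\mathcal K(u)\,du=1$ for $|\xi|\le2$. Put $L_m=\log^2m$ and $\mathcal K_m(u)=L_m^p\mathcal K(L_mu)$. Let $X$ and $\varepsilon$ be the stacked design matrix and smooth errors. Call $\theta(\varepsilon)=(t,\omega)$ *equivariant* if adding $Xu/\sqrt m$ to $\varepsilon$ changes it to $(t+u,\omega)$, for every $u\in\mathbb R^p$.

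**Lemma A.4.** *Let $\theta$ be equivariant, let $\Psi$ be measurable with $|\Psi|\le1$, and put $\Psi_m(t,\omega)=\int\Psi(t+u,\omega)\mathcal K_m(u)\,du$. Then $|E\Psi(\theta)-E\Psi_m(\theta)|\le C/m$.*

*Proof.* Let $\chi=\prod_i\sqrt{p_i}$, so that $\varepsilon$ has density $\chi^2$, and let $\hat\chi$ be its unitary Fourier transform. Then $|\hat\chi|^2$ is the joint density of independent vectors $\xi_1,\dots,\xi_m$. They are symmetric because $\sqrt{p_i}$ is real, and $E|\xi_i|^6\le C$ by A2.

We have $P(\max_i|\xi_i|>\sqrt m)\le Cm^{-2}$. The vectors $X_i^T\xi_iI(|\xi_i|\le\sqrt m)$ are centred, so Bernstein's inequality gives
$$P(|X^T\xi|>L_m\sqrt m)\le Cm^{-2}+Ce^{-cL_m}\le Cm^{-2}.$$
Define $\chi_1$ by $\hat\chi_1=\hat\chi\,I(|X^T\xi|\le L_m\sqrt m)$. By Plancherel's identity, $\|\chi-\chi_1\|_2\le C/m$. Hence $\|\chi^2-\chi_1^2\|_1\le C/m$.

The operator $\mathcal TH(\cdot)=\int H(\cdot-Xu/\sqrt m)\mathcal K_m(u)\,du$ has norm at most $\|\mathcal K\|_1$ on $L^1$. Its Fourier multiplier equals one on $\{|X^T\xi|\le2L_m\sqrt m\}$, and this set contains the support of the Fourier transform of $\chi_1^2$. So $\mathcal T(\chi_1^2)=\chi_1^2$, and therefore $\|\mathcal T(\chi^2)-\chi^2\|_1\le C/m$. By equivariance, $E\Psi_m(\theta)=\int\Psi(\theta)\,\mathcal T(\chi^2)$, and the lemma follows. ∎

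### Proofs of the theorems

*Proof of Theorem 3.1.* Let $\theta^\circ$ be the fourth iterate for the smooth errors, started from the lexicographically smallest Koenker–Bassett solution. This solution exists because the design has full rank by (A.7). If the iteration breaks down or ends with $\omega\notin\mathcal S$, set $\theta^\circ=(t_0,\Sigma)$. The start is equivariant and the updates depend only on residuals, so $\theta^\circ$ is equivariant. By Lemma A.1 it satisfies the hypothesis of Lemma A.3 with $c_0=0$.

For a Borel set $A$, let $\Psi(t,\omega)=I\{B(\omega)t\in A\}$. Then
$$\Psi_m(t,\omega)=|\det B(\omega)|^{-1}\int_A\mathcal K_m\{B(\omega)^{-1}v-t\}\,dv$$
satisfies the bounds in Lemma A.3, uniformly in $A$. Lemmas A.3 and A.4 give
$$E\Psi(\theta^\circ)=\langle\Psi_m\rangle+m^{-1/2}\langle(\mathcal L_1+\mathcal L_2)\Psi_m\rangle+O_*(m^{-1}).$$

Integration by parts in $t$ yields polynomials $P_{k\nu}$ with bounded coefficients such that, for $k=1,2$,
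$$\langle\mathcal L_k\Psi_m\rangle=\sum_{|\nu|\le2}\frac{\partial^\nu}{\partial\omega^\nu}\int\Psi_m(t,\omega)(P_{k\nu}\phi_\Sigma)(t)\,dt\,\Big|_{\omega=\Sigma}.$$
By (A.10) and (A.11), $P_{1\nu}$ is odd of degree at most $3-2|\nu|$, and $P_{2\nu}$ is even of degree at most $4-2|\nu|$.

Move the convolution from $\Psi$ to $P_{k\nu}\phi_\Sigma$, and substitute $v=B(\omega)t$. The Fourier transform of $\mathcal K_m*(P_{k\nu}\phi_\Sigma)-P_{k\nu}\phi_\Sigma$ vanishes on $|\xi|\le2L_m$ and has Gaussian decay. Every Schwartz seminorm of this difference is thus smaller than any power of $m^{-1}$. Up to errors of that size, $\langle\Psi_m\rangle=\int_A\phi_{\Sigma_B}$ and $\langle\mathcal L_k\Psi_m\rangle=\int_AP_k\phi_{\Sigma_B}$, where
$$(P_k\phi_{\Sigma_B})(v)=\sum_{|\nu|\le2}\frac{\partial^\nu}{\partial\omega^\nu}\,\frac{(P_{k\nu}\phi_\Sigma)\{B(\omega)^{-1}v\}}{|\det B(\omega)|}\,\Big|_{\omega=\Sigma}.\tag{A.12}$$
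Each derivative in $\omega$ preserves parity and raises the degree by at most two. So $P_1$ and $P_2$ have the stated form, and the expansion holds for $\theta^\circ$ uniformly over all Borel sets.

By Lemma A.1, the statistic in the theorem, computed from the actual data, differs from $B(\omega^\circ)t^\circ$ by $O_*(m^{-1})$. Apply the expansion for $\theta^\circ$ to the inner and outer parallel sets of $A$ at that distance. The standard normal measure of the $\delta$-neighbourhood of the boundary of a convex set is at most $C\delta$ (Bhattacharya and Ranga Rao, 1976, Section 3). The approximating density is bounded in absolute value by $C\phi_{2\Sigma_B}$. This proves the expansion for the actual data.

For $B\equiv I_p$, the derivatives in $\omega$ vanish and $\mathcal L_2=-\frac12\sum_{k,l}\Xi_{kl}\,\partial^2/\partial t_k\partial t_l$. This gives the formula for $P_2$. The upper bound in (3) follows from the expansion. For the lower bound, take $A=\{v:|a^Tv|\le1\}$ with $a^T\Sigma a=1$. Then $\int_AP_1\phi_\Sigma=0$, while $\int_AP_2\phi_\Sigma=\phi(1)\,a^T\Xi a\ge c$ by (A.7). ∎

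*Proof of Theorem 3.2.* Choose $R_\perp$ so that the rows of $\bar R\Sigma^{1/2}$ and $R_\perp\Sigma^{1/2}$ together form an orthonormal basis. Let $B(\omega)$ have the row blocks $(\bar R\omega\bar R^T)^{-1/2}\bar R$ and $R_\perp$. On $\mathcal S$, the bounds on $B$, its inverse and their derivatives do not depend on $R$.

The event $\{W\le z\}$ corresponds to the symmetric convex set $A=\{v_1^2+\dots+v_q^2\le z\}$, on which $P_1$ contributes nothing. The contribution of $P_2$ is $\langle\mathcal L_2\Psi\rangle$ for
$$\Psi(t,\omega)=I\{(\bar Rt)^T(\bar R\omega\bar R^T)^{-1}\bar Rt\le z\}.$$
As in (A.12), derivatives in $t$ are moved to $\phi_\Sigma$, and derivatives in $\omega$ are taken after integration.

Put $\rho=zF_q'(z)/q$. The vector $\bar R\bar Z$ is standard normal, so with $u=\bar Rg$,
$$\langle\partial_g^2\Psi\rangle=|u|^2\{F_{q+2}(z)-F_q(z)\}=-2\rho|u|^2 .$$
For a symmetric matrix $S$ put $\bar S=\bar RS\bar R^T$, and let $\vartheta$ be uniform on the unit sphere of $\mathbb R^q$. Then
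$$E\Psi(\bar Z,\Sigma+\delta S)=EF_q\big\{z/\vartheta^T(I_q+\delta\bar S)^{-1}\vartheta\big\}.$$
Expand in $\delta$, using
$$zF_q''(z)=\tfrac12(q-2-z)F_q'(z),\qquad E(\vartheta^T\bar S\vartheta)^2=\frac{(\operatorname{tr}\bar S)^2+2\operatorname{tr}\bar S^2}{q(q+2)}.$$
The result is
$$\langle\nabla_S\Psi\rangle=\rho\operatorname{tr}\bar S,\qquad\tfrac12\langle\nabla_S^2\Psi\rangle=\rho\Big\{\frac{(\operatorname{tr}\bar S)^2+2\operatorname{tr}\bar S^2}4\Big(1-\frac z{q+2}\Big)-\operatorname{tr}\bar S^2\Big\}.$$
For $S=S_{ij}$ we have $\bar S=\operatorname{sym}(uv^T)$, with $u=u_{ij}$ and $v=v_{ij}$. So $\operatorname{tr}\bar S=2u^Tv$ and $\operatorname{tr}\bar S^2=2(u^Tv)^2+2|u|^2|v|^2$. The braces in (A.11) therefore contribute
$$\rho\Big[s^2|u|^2-\gamma u^Tv-|u|^2|v|^2-\frac z{q+2}\{|u|^2|v|^2+2(u^Tv)^2\}\Big].$$
Summing gives $\langle\mathcal L_2\Psi\rangle=-zF_q'(z)(\kappa_0+\kappa_1z)$.

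Finally, $m^{-1}\sum f_{ij}u_{ij}^Tv_{ij}=\operatorname{tr}(\bar R\Sigma\bar R^T)=q$. By the Cauchy–Schwarz inequality,
$$\kappa_1\ge\frac{3q}{2\sqrt\pi(q+2)}\Big(\frac1m\sum_{i,j}f_{ij}s_{ij}\Big)^{-1}\ge c.\qquad∎$$

*Proof of Theorem 3.3.* Let $\tilde\theta=(\tilde t,\tilde\omega)$ be the output of Step 3. Put $c_0=\kappa_0+\kappa_1z$ and $\hat c_0=\hat\kappa_0+\hat\kappa_1z$. By (1) and (2),
$$\hat c_0=m^{-1/2}\sum_{i,j}\lambda_{ij}(\tilde\theta)H_{ij}(\hat G,\tilde\omega,\hat\alpha),\qquad c_0=\frac1m\sum_{i,j}f_{ij}H_{ij}(I_p,\Sigma,\alpha_0),$$
where the $H_{ij}$ are non-random functions with bounded derivatives up to order two near $(I_p,\Sigma,\alpha_0)$.

By (A.4), (A.6) and Lemma A.1, up to errors $O_*(m^{-1/2})$,
$$\hat G=I_p-\Delta(\theta_*),\qquad\tilde\omega=\Sigma+\operatorname{sym}\{\Delta(\theta_*)\Sigma\},\qquad\hat\alpha=\alpha_0 .$$
For any bounded constants $b_{ij}$, (A.1) shows that $m^{-1/2}\sum b_{ij}\lambda_{ij}(\tilde\theta)$ equals $m^{-1}\sum b_{ij}f_{ij}$, plus a local field evaluated at $\theta_*$, plus $O_*(m^{-1/2})$. Expanding the $H_{ij}$ to first order therefore gives
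$$\hat c_0=c_0+Y_0(\theta_*)+O_*(m^{-1/2})$$
for a local field $Y_0$. As in Lemma A.1, this holds for the actual and the smooth data with the same right side.

The event $\{W\le\hat z\}$ says that the Wald statistic formed from
$$\theta^\dagger=\big(\tilde t,\ (1+m^{-1/2}\hat c_0)\tilde\omega\big)$$
is at most $z$. By the expansion of $\hat c_0$ and Lemma A.1, $\theta^\dagger$ has the form required in Lemma A.3, with the constant $c_0$. The statistic $\hat c_0$ depends on the responses only through residuals, so the corresponding modification of $\theta^\circ$ is equivariant.

The proofs of Theorems 3.1 and 3.2 now apply with $\mathcal L_2+c_0\nabla_\Sigma$ in place of $\mathcal L_2$. Since $\langle\nabla_\Sigma\Psi\rangle=zF_q'(z)$, we have $\langle(\mathcal L_2+c_0\nabla_\Sigma)\Psi\rangle=0$. The term of order $m^{-1/2}$ vanishes, and the remainder is $O_*(m^{-1})$. ∎
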